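\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newcommand{\loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{^\star}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Tight Last-Iterate Stability of Prediction Methods\\ for Convex-Concave Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial models are usually trained with a constant learning rate, and the final weights are the ones that get used. The prediction method of Yadav et al.\ was designed to stabilize this process, but its convergence theorem concerns averaged iterates and vanishing learning rates, and it assumes that the iterates stay bounded. We determine, up to constant factors, the worst-case behavior of the last iterate on smooth convex-concave losses with arbitrary coupling. With learning rate $\eta$, smoothness $L$, initial distance $D$ and gradient variance $\sigma^2$, the expected squared gradient after $l$ steps is of order
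\[
\frac{L^2D^2}{1+\eta^2L^2l}+\sigma^2\log(1+\eta^2L^2l).
\]
Without prediction it can grow linearly in $l$. The upper bound needs no bound on the iterates or the gradients, and it holds under the learning rate condition familiar from bilinear problems. We also give a tight bound for every variance schedule, a high-probability bound, and the optimal rate for the primal-dual gap of the averages.
\end{abstract}

\section{Introduction}

Training an adversarial model means searching for a saddle point, and alternating gradient steps are poorly suited to the task. Even on the loss $uv$ they circle the solution, and gradient noise makes the circles grow. \citet{yadav} proposed a cheap remedy, in which the maximizing player responds to a \emph{predicted} position of the minimizing player. Their experiments show that this permits large constant learning rates.

The accompanying theory describes a different regime. Theorem 1 of \citet{yadav} takes learning rates proportional to $1/\sqrt k$ and assumes that the iterates and the stochastic gradients are bounded in mean square. It concludes that $P(u,v)=\loss(u,v\opt)-\loss(u\opt,v)$, evaluated at the average of $l$ iterates, is $O(1/\sqrt l)$ in expectation. Stability is thus a hypothesis of the theorem. In addition, $P$ vanishes identically for bilinear losses, and the proof goes through with the prediction step removed.

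In this paper we prove that prediction stabilizes the last iterate on every smooth convex-concave loss, and we find out by how much. With exact gradients, the gradient norm decays like $1/\sqrt l$. With persistent noise, the squared gradient grows at most logarithmically, whereas it can grow linearly without prediction. A matching lower bound shows that the dependence on the horizon, the learning rate, the initial distance and each individual noise variance is the right one. To our knowledge, no last-iterate rate was previously available for this method on general convex-concave losses, even without noise.

\section{The Method}

We consider the problem $\min_u\max_v\loss(u,v)$ over Euclidean spaces and write $z=(u,v)$. The algorithm is that of \citet{yadav}, started at a deterministic point $z^0$ and run with a constant learning rate $\eta>0$. The vectors $\xi_k$ and $\zeta_k$ are the errors in the stochastic gradients.

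\begin{framed}
\centerline{\textbf{Prediction Method}}
\vspace{-3mm}
\begin{equation}\label{alg}
\begin{aligned}
u^{k+1}&=u^k-\eta\,\big(\loss'_u(u^k,v^k)+\xi_k\big) &&|\quad\text{descent step}\\
\bar u^{k+1}&=u^{k+1}+(u^{k+1}-u^k) &&|\quad\text{prediction}\\
v^{k+1}&=v^k+\eta\,\big(\loss'_v(\bar u^{k+1},v^k)+\zeta_k\big) &&|\quad\text{ascent step}
\end{aligned}
\end{equation}
\end{framed}

The method \emph{without prediction} uses $\bar u^{k+1}=u^{k+1}$. Unequal constant rates $\alpha$ and $\beta$ reduce to $\eta=1$ in the variables $u/\sqrt\alpha$ and $v/\sqrt\beta$.

\section{Background}

\subsection{Stochastic convex-concave problems}\label{sec:assume}

We make three assumptions.

\paragraph{(A1) Loss.} The function $\loss$ is continuously differentiable, convex in $u$ and concave in $v$, and it has a saddle point $z\opt$. There are nonnegative constants such that, for all pairs of points,
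\begin{align*}
\|\loss'_u(u_1,v_1)-\loss'_u(u_2,v_2)\|&\le L_{uu}\|u_1-u_2\|+L_{uv}\|v_1-v_2\|+M,\\
\|\loss'_v(u_1,v_1)-\loss'_v(u_2,v_2)\|&\le L_{uv}\|u_1-u_2\|+L_{vv}\|v_1-v_2\|+M.
\end{align*}
We put $L=\max\{L_{uu},L_{uv},L_{vv}\}>0$ and $D=\|z^0-z\opt\|$. Smooth losses have $M=0$. As in \citet{juditsky}, allowing $M>0$ also covers losses whose gradients are merely bounded.

\paragraph{(A2) Noise.} Each term of the sequence $\xi_0,\zeta_0,\xi_1,\zeta_1,\dots$ has zero conditional mean given the earlier terms. Moreover $\E\|\xi_k\|^2\le\sigma_k^2$ and $\E\|\zeta_k\|^2\le\sigma_k^2$.

\paragraph{(A3) Learning rate.} For some $\gamma\in(0,1)$,
\[
\eta L_{uu}\le1-\gamma,\qquad \eta L_{vv}+\frac{\eta^2L_{uv}^2}{1-\eta L_{uu}}\le1-\gamma .
\]
Every $\eta\le1/(3L)$ qualifies, with $\gamma=1/2$. For unequal rates, a suitable $\gamma$ exists exactly when $\alpha L_{uu}<1$ and
\begin{equation}\label{steps}
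(1-\alpha L_{uu})(1-\beta L_{vv})>\alpha\beta L_{uv}^2 .
\end{equation}

\subsection{Guarantees for saddle point solvers}

When the coupling between $u$ and $v$ is bilinear, \eqref{alg} is a gradient version of the primal-dual hybrid gradient method (PDHG) \citep{cp11}. PDHG is a proximal point method in a norm built from the coupling matrix \citep{heyuan}. For $L_{vv}=0$, \eqref{steps} is the strict form of the condition that \citet{cp16} use for bilinear coupling.

For general coupling there is no such matrix. \citet{clason} keep the predicted iterate in a proximal method and prove local convergence. \citet{lee} study a family of methods containing \eqref{alg}, on strongly-convex-strongly-concave losses and on bilinear losses. Global results for merely convex-concave losses have relied on modified updates. \citet{hamedani} extrapolate gradients in place of iterates and obtain an $O(1/l)$ rate for the averages. After its free parameters are optimized, their condition is \eqref{steps} with one of $L_{uu},L_{vv}$ doubled. The recent method of \citet{li26} also comes with an ergodic rate. \citet{shugart} analyze alternating steps with negative momentum and bound the mean of the squared gradients along the trajectory. These results concern exact gradients, and their rates in the merely convex-concave case are not for the last iterate.

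More is known for extragradient and optimistic methods, which update both players simultaneously. Their noiseless last-iterate rate is $\Theta(1/\sqrt l)$ \citep{golowich,gorbunov,cai}. With noise, the standard guarantees use averaging \citep{juditsky}, batches large enough to make the variances summable \citep{iusem}, or two separate step size scales \citep{hsieh}. Last-iterate bounds for noisy iterations of a nonexpansive map are given by \citet{bravo} and \citet{cortild}, and together with lower bounds by \citet{tamizholi}. These are the closest relatives of our noise estimates. They do not cover \eqref{alg} under general coupling: the PDHG norm is unavailable, and $\xi_k$ enters the ascent step nonlinearly.

Anchoring and regularization lead to different algorithms, whose gradient-norm complexity is as good as or better than that of \eqref{alg} \citep{yoon,chenluo,kim}. We do not improve the oracle complexity of the problem class. Our goal is a sharp account of the unmodified prediction method.

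\section{Why prediction stabilizes the last iterate}

We first describe the mechanism informally, then compute its effect on a bilinear loss, and finally state the general theorems.

\subsection{An informal picture}

Look at the trajectory halfway through each iteration, at the points $w_k=(u^{k+1},v^k)$. The move from $w_k$ to $w_{k+1}$ uses gradients evaluated near its \emph{endpoint}, because $\bar u^{k+1}$ is a guess for $u^{k+2}$. The method therefore imitates an implicit, or proximal, step. Curvature in $u$ or $v$ spoils the imitation, but it also dissipates energy. We show that under (A3) the dissipation pays for the error, so that apart from noise the errors form a telescoping sum. This is the step that replaces the PDHG norm.

To handle noise, we let an auxiliary proximal sequence start at the saddle point and chase the algorithm. When about $t$ steps remain, it closes a fraction $1/t$ of the distance. Each disturbance is thereby spread over all the remaining steps, and it costs only $1/t$ times its variance.

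\subsection{A bilinear calculation}

Suppose $\eta\loss(u,v)=\kappa uv$ with scalars $u,v$ and $0<\kappa\le1/2$. Without noise, the iterates of \eqref{alg} satisfy
\begin{equation}\label{energy}
q(z^{k+1})=(1-\kappa^2)\,q(z^k),\qquad q(u,v)=u^2-2\kappa uv+v^2 .
\end{equation}
A gradient error of size $\sigma$ made $t$ steps ago thus contributes about $\kappa^2(1-\kappa^2)^t\sigma^2$ to the current squared gradient. Fast oscillations forget it quickly, and slow oscillations have small gradients. The worst frequency $\kappa\le\eta L$ gives a contribution of order $\sigma^2/((\eta L)^{-2}+t)$, and summing over $t$ produces a logarithm. Appendix~\ref{app:lower} makes this precise.

\subsection{The general guarantee}

Our main result says that no smooth convex-concave loss behaves worse than these bilinear examples. Put
\[
s=\eta L,\qquad S_l=\sum_{k=0}^{l-1}\frac{\sigma_k^2+M^2}{s^{-2}+l-k}.
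\]
If $\sigma_k\le\sigma$ for all $k$, comparison with an integral gives $S_l\le(\sigma^2+M^2)\log(1+s^2l)$. For averaged iterates we use the restricted gap
\[
P_R(u,v)=\max_{\|(u',v')-z\opt\|\le R}\ \big[\loss(u,v')-\loss(u',v)\big].
\]
The measure $P$ of \citet{yadav} is the case $R=0$.

\begin{theorem}\label{thm:main}
Suppose (A1)--(A3) hold. There is a constant $C$, depending only on $\gamma$, such that the iterates of \eqref{alg} satisfy the following for every $l\ge1$.
\begin{enumerate}
\item[(a)] The last iterate obeys
\[
\E\|\nabla\loss(z^l)\|^2\le C\left(\frac{L^2D^2}{1+s^2l}+S_l+M^2\right).
\]
\item[(b)] If $\|\xi_k\|,\|\zeta_k\|\le\sigma_k$ almost surely, then for each $\rho\in(0,1)$, with probability at least $1-\rho$,
\[
\|\nabla\loss(z^l)\|^2\le C\left(\frac{L^2D^2}{1+s^2l}+S_l\log\frac3\rho+M^2\right).
\]
\item[(c)] For every $R\ge0$, the average $\hat z^l=\frac1l\sum_{k=1}^lz^k$ obeys
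\[
\E\,P_R(\hat z^l)\le C\left(\frac{D^2+R^2}{\eta l}+\frac\eta l\sum_{k=0}^{l-1}(\sigma_k^2+M^2)\right).
\]
\end{enumerate}
\end{theorem}

The next result shows that part (a) is tight for smooth losses, and that it fails without prediction.

\begin{theorem}\label{thm:lower}
Let $\eta,L>0$ with $s=\eta L<1$, and let $l\ge1$ and $D,\sigma_0,\dots,\sigma_{l-1}\ge0$. In each of the following cases there are a loss $v^TKu$ with $\|K\|\le L$, a starting point at distance $D$ from the saddle, and independent errors satisfying (A2) for which the stated bound holds.
\begin{enumerate}
\item[(a)] With prediction, and with $u,v\in\mathbb R^{l+1}$, almost surely
\[
\|\nabla\loss(z^l)\|^2\ge\frac18\left(\frac{L^2D^2}{1+s^2l}+\sum_{k=0}^{l-1}\frac{\sigma_k^2}{s^{-2}+l-k}\right).
\]
\item[(b)] Without prediction, and with $u,v\in\mathbb R$,
\[
\E\|\nabla\loss(z^l)\|^2\ge\frac23\left(L^2D^2+s^2\sum_{k=0}^{l-1}\sigma_k^2\right).
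\]
\end{enumerate}
\end{theorem}

Both theorems are proved in the Appendix.

\section{Consequences}

We now apply Theorem~\ref{thm:main} to several training regimes. In the first three, $M=0$.

\subsection{Exact gradients}
With $\eta=1/(3L)$, the last iterate has gradient norm $O(LD/\sqrt l)$ and the average has gap $O(L(D^2+R^2)/l)$. These are the rates of the extragradient method, obtained with one evaluation of each partial gradient per iteration. The rates in $l$ persist throughout the region \eqref{steps}.

\subsection{Persistent noise}
If $\sigma_k=\sigma$, the worst-case noise contribution is of order $\sigma^2\log(1+s^2l)$ with prediction, and at least $\frac23\sigma^2s^2l$ without it. The number of steps for which it stays below a large multiple of $\sigma^2$ is therefore exponential in that multiple with prediction, and at most linear without.

\subsection{Growing batches}
Batches of $B_k$ independent samples give $\sigma_k^2=\sigma^2/B_k$. If $B_k/\log k\to\infty$, then $\E\|\nabla\loss(z^l)\|^2\to0$. Indeed,
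\[
S_l\le\frac2l\sum_{k\le l/2}\sigma_k^2+\log(1+l)\,\sup_{k>l/2}\sigma_k^2\ \longrightarrow\ 0 .
\]
So the variances need not be summable, and slightly more than logarithmic batch growth is enough.

For a target accuracy $\epsilon$, take $\eta=1/(3L)$, $l=\lceil L^2D^2/\epsilon^2\rceil$ and $B_k=\lceil\sigma^2\epsilon^{-2}\sqrt{l/(l-k)}\,\rceil$. Then $S_l\le2\epsilon^2$, so $\E\|\nabla\loss(z^l)\|^2=O(\epsilon^2)$. Each player uses at most $l(1+2\sigma^2/\epsilon^2)$ samples, with no logarithmic factor.

\subsection{Averaged iterates}
Let $\sigma_k\le\sigma$, $R=O(D)$ and $\eta=\min\{1/(3L),\,D/((\sigma+M)\sqrt l)\}$. Part (c) gives
\[
\E\,P_R(\hat z^l)=O\left(\frac{LD^2}{l}+\frac{(\sigma+M)D}{\sqrt l}\right),
\]
which is the optimal rate attained by stochastic mirror-prox \citep{juditsky}. In the setting of \citet{yadav}, the stochastic gradients have second moments bounded by some $\bar G^2$. Then (A1) and (A2) hold with $M=2\bar G$, $\sigma=\bar G$ and arbitrarily small $L$. A constant learning rate of order $1/\sqrt l$ therefore recovers their $O(1/\sqrt l)$ rate, for a stronger gap and without assuming bounded iterates.

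\section{Conclusion}

The damping that prediction produces on bilinear losses survives on all smooth convex-concave losses, and bilinear losses are the worst case up to a constant factor. For the last iterate, prediction turns linear accumulation of noise into logarithmic accumulation. Our results are for unconstrained convex-concave problems. We have not optimized the constant $C$, and we do not claim that \eqref{steps} is the largest possible range of learning rates.

\newpage
\appendix
\section*{Appendix}

\section{The bilinear examples and the proof of Theorem \ref{thm:lower}}\label{app:lower}

Tuning a slow rotation to the horizon is the standard source of noiseless lower bounds \citep{golowich,tamizholi}. We use one such rotation for the starting point and one for each gradient error.

We first verify \eqref{energy}. For $\eta\loss=\kappa uv$, a noiseless step from $(u,v)$ gives
\[
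u^+=u-\kappa v,\qquad \bar u=u-2\kappa v,\qquad v^+=v+\kappa\bar u .
\]
Hence $u^+-\kappa v^+=(1-\kappa^2)\bar u$. Since $q(u,v)=(u-\kappa v)^2+(1-\kappa^2)v^2$,
\[
q(u^+,v^+)=(1-\kappa^2)\big[(1-\kappa^2)\bar u^2+(v+\kappa\bar u)^2\big]
=(1-\kappa^2)\big[\bar u u+v^2\big]=(1-\kappa^2)\,q(u,v).
\]

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Index the coordinates by $i=-1,0,\dots,l-1$, and let
\[
\loss(u,v)=\frac1\eta\sum_i\kappa_iu_iv_i,\qquad
\kappa_i=\frac1{2\sqrt{s^{-2}+l-i}}\quad(i\ge0),\qquad\kappa_{-1}=\kappa_0 .
\]
Then $\kappa_i\le s/2\le1/2$, so $\|K\|\le L$. Start with $u_{-1}=D$ and all other coordinates zero. Let $\xi_k=0$, and let $\zeta_k$ be the $k$th coordinate vector multiplied by $\pm\sigma_k$, with independent fair signs.

The pairs $(u_i,v_i)$ evolve separately. Let $q_i$ denote the form \eqref{energy} with $\kappa=\kappa_i$. Pair $-1$ starts with $q_{-1}=D^2$ and makes $l$ noiseless steps. Pair $i\ge0$ stays at zero until it jumps to $(0,\pm\eta\sigma_i)$ at time $i+1$, and then makes $l-i-1$ noiseless steps. In each case the number $t$ of noiseless steps satisfies $(1-\kappa_i^2)^t\ge1-t\kappa_i^2\ge3/4$. Also $u_i^2+v_i^2\ge\frac23q_i$. Therefore
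\[
\|\nabla\loss(z^l)\|^2=\sum_i\frac{\kappa_i^2}{\eta^2}\big((u_i^l)^2+(v_i^l)^2\big)
\ge\frac{\kappa_0^2D^2}{2\eta^2}+\frac12\sum_{i=0}^{l-1}\kappa_i^2\sigma_i^2,
\]
which is the stated bound.

(b) Take $\loss=Luv$, $z^0=(D,0)$, $\xi_k=0$ and $\zeta_k=\pm\sigma_k$ with independent fair signs. A noiseless step is $u^+=u-sv$, $v^+=v+su^+$. It preserves $\tilde q(u,v)=u^2-suv+v^2$, because
\[
\tilde q(u^+,v^+)=(u^+)^2+v^+v=u^+u+v^2=\tilde q(u,v).
\]
The error $\zeta_k$ adds $\eta^2\sigma_k^2$ to the expectation of $\tilde q$, so $\E\tilde q(z^l)=D^2+\eta^2\sum_{k<l}\sigma_k^2$. Finally, $\|\nabla\loss\|^2=L^2(u^2+v^2)\ge\frac23L^2\tilde q$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Lemmas \ref{lem:basic} and \ref{lem:size} collect elementary facts. Lemmas \ref{lem:diss} and \ref{lem:tele} show that the errors of prediction telescope. Lemma \ref{lem:prox} turns this into a one-step inequality, from which the theorem follows.

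Several tools come from earlier work. Tracking the decrease of the gradient norm follows \citet{gorbunov} and \citet{cai}. Cocoercivity in each variable separately, at points that mix different iterates, is used by \citet{lee} and \citet{shugart}. The errors in Lemma \ref{lem:prox} are of the kind introduced by \citet{solodov}. The auxiliary sequence adapts the moving comparison point of \citet{zamani} and the shifted processes of \citet{altschuler}.

\paragraph{Normalization.} Put $f=\eta\loss$, with partial gradients $f_u,f_v$, and let $F=(f_u,-f_v)$. From now on $\xi_k,\zeta_k$ denote the original errors multiplied by $\eta$, so that \eqref{alg} runs on $f$ with unit learning rate. Write
\[
\lambda=\eta L_{uu},\quad\mu=\eta L_{vv},\quad\kappa=\eta L_{uv},\quad m=\eta M,\quad\omega_k^2=\eta^2(\sigma_k^2+M^2).
\]
By (A3), $s=\max\{\lambda,\mu,\kappa\}<1$. By (A1), $F(z\opt)=0$ and
\begin{equation}\label{lip}
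\|F(z)-F(z')\|\le2s\|z-z'\|+2m .
\end{equation}
Fix $l$. The points $z^0,\dots,z^l$ do not depend on errors with index $k\ge l$, so we set those errors to zero. The letter $C$ denotes constants that depend only on $\gamma$, and $A\lesssim B$ means $A\le CB$. Superscripts $u,v$ denote the two blocks of a vector. Define
\begin{gather*}
w_k=(u^{k+1},v^k),\qquad \bar w_k=(\bar u^{k+1},v^k),\qquad p_k=u^k-u^{k+1}=f_u(z^k)+\xi_k,\\
G_k=w_k-w_{k+1}=\big(f_u(z^{k+1})+\xi_{k+1},\ -f_v(\bar w_k)-\zeta_k\big),\\
j_k=\|\bar u^{k+1}-u^{k+2}\|=\|p_{k+1}-p_k\|,\\
n_k=m+\|\xi_k\|+\|\zeta_k\|+\|\xi_{k+1}\|,\qquad N_k=n_k^2+n_{k+1}^2 .
\end{gather*}
Note that $G_k^u=p_{k+1}$. We also need the nonnegative Bregman divergences
\begin{align*}
\varphi_v(u',u)&=f(u',v)-f(u,v)-\ip{f_u(u,v),u'-u},\\
\psi_u(v',v)&=f(u,v)+\ip{f_v(u,v),v'-v}-f(u,v').
\end{align*}
All five lemmas hold for every realization of the noise.

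\begin{lemma}\label{lem:basic}
Let $z=(u,v)$, $z'=(u',v')$ and $G=z-z'$. Then
\begin{equation}\label{coco}
\begin{aligned}
\|f_u(u',v)-f_u(u,v)\|&\le\sqrt{2\lambda\,\varphi_v(u',u)}+m,\\
\|f_v(u,v')-f_v(u,v)\|&\le\sqrt{2\mu\,\psi_u(v',v)}+m .
\end{aligned}
\end{equation}
Moreover, $F$ is monotone and
\begin{equation}\label{rect}
\begin{split}
&2\big[\varphi_{v'}(u,u')+\psi_{u'}(v,v')+\varphi_v(u',u)+\psi_u(v',v)\big]\\
&\qquad=\|F(z)\|^2-\|F(z')\|^2+\|F(z')-G\|^2-\|F(z)-G\|^2 .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let $g=f_u(u',v)-f_u(u,v)$, the gradient of $\varphi_v(\cdot,u)$ at $u'$, and suppose $g\ne0$. Integrating (A1) along a segment gives, for $t>0$,
\[
0\le\varphi_v\big(u'-tg/\|g\|,\,u\big)\le\varphi_v(u',u)-t(\|g\|-m)+\lambda t^2/2 .
\]
Divide by $t$ and optimize over $t$ to get the first line of \eqref{coco}. The second line is symmetric.

On the left of \eqref{rect} the function values cancel, leaving $2\ip{F(z')-F(z),z'-z}$. This proves monotonicity. Expanding the squares on the right gives the same expression.
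\end{proof}

\begin{lemma}\label{lem:size}
For $k\ge0$, we have $\|p_k\|+\|G_k\|\lesssim\|F(w_k)\|+n_k$ and $\|F(w_k)\|\lesssim\|G_k\|+n_k$.
\end{lemma}

\begin{proof}
By (A1), $\|p_k-f_u(w_k)\|\le\lambda\|p_k\|+n_k$. Since $\lambda\le1-\gamma$, this gives the first of the following bounds. The other two are immediate from (A1).
\begin{align*}
\|p_k\|&\le(\|f_u(w_k)\|+n_k)/\gamma,\\
\|G_k^v+f_v(w_k)\|&\le\kappa\|p_k\|+n_k,\\
\|G_k^u-f_u(w_k)\|&\le\kappa\|G_k^v\|+n_k .
\end{align*}
Using them in order proves the first claim. For the second claim, bound $f_u(w_k)$ by the third line, then $p_k$ by the first, and then $f_v(w_k)$ by the second.
\end{proof}

The next lemma is where the coupling condition in (A3) is used. Define $a_k,b_k,c_k,d_k\ge0$ by
\begin{align*}
a_k^2&=2\varphi_{v^k}(u^k,u^{k+1}),& b_k^2&=2\psi_{u^{k+2}}(v^k,v^{k+1}),\\
c_k^2&=2\varphi_{v^k}(u^{k+2},u^{k+1}),& d_k^2&=2\psi_{u^{k+1}}(v^{k+1},v^k),
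\end{align*}
and put
\begin{gather*}
h_k=\|F(w_k)-G_k\|,\qquad e_k=\|F(w_{k+1})-G_k\|,\\
\delta_k=\big(a_k^2+a_{k+1}^2+b_k^2+c_k^2+d_k^2+h_k^2\big)^{1/2},\qquad
Q_k=\|F(w_k)\|^2+(1-\lambda)(1-\gamma/2)\,a_k^2 .
\end{gather*}

\begin{lemma}\label{lem:diss}
For $k\ge0$, we have $j_k+e_k\lesssim\delta_k+n_k$ and
\begin{equation}\label{diss}
Q_{k+1}+\frac{\gamma^2}4\delta_k^2\le Q_k+Cn_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{coco},
\begin{equation}\label{jbound}
j_k\le\|p_{k+1}-f_u(w_k)\|+\|f_u(w_k)-f_u(z^k)\|+\|\xi_k\|\le h_k+\sqrt\lambda\,a_k+n_k .
\end{equation}
The $u$ block of $F(w_{k+1})-G_k$ is $f_u(u^{k+2},v^{k+1})-f_u(u^{k+1},v^{k+1})-\xi_{k+1}$. By \eqref{coco}, its norm is at most $\sqrt\lambda\,a_{k+1}+n_k$.

The $v$ block is $f_v(\bar u^{k+1},v^k)-f_v(u^{k+2},v^{k+1})+\zeta_k$. Add and subtract $f_v(u^{k+2},v^k)$. By (A1), \eqref{coco} and \eqref{jbound}, its norm is at most
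\[
\kappa j_k+\sqrt\mu\,b_k+2n_k\le\sqrt\mu\,b_k+\kappa h_k+\kappa\sqrt\lambda\,a_k+3n_k .
\]
The Cauchy--Schwarz inequality gives
\[
\big(\sqrt\mu\,b_k+\kappa h_k+\kappa\sqrt\lambda\,a_k\big)^2
\le\Big(\mu+\kappa^2+\frac{\kappa^2\lambda}{1-\lambda}\Big)\big(b_k^2+h_k^2+(1-\lambda)a_k^2\big).
\]
The first factor equals $\mu+\kappa^2/(1-\lambda)$, which is at most $1-\gamma$ by (A3). Thus $e_k\le\hat e_k+4n_k$, where $\hat e_k\ge0$ is given by
\[
\hat e_k^2=\lambda a_{k+1}^2+(1-\gamma)\big(b_k^2+h_k^2+(1-\lambda)a_k^2\big)\le\delta_k^2 .
\]
Together with \eqref{jbound}, this proves the first claim.

Identity \eqref{rect} for the pair $(w_k,w_{k+1})$ reads
\[
\|F(w_{k+1})\|^2-\|F(w_k)\|^2=e_k^2-h_k^2-a_{k+1}^2-b_k^2-c_k^2-d_k^2 .
\]
Substitute $e_k^2\le\hat e_k^2+8n_k\delta_k+16n_k^2$ and use $1-\lambda\ge\gamma$ to get
\begin{align*}
Q_{k+1}-Q_k&\le-\frac{\gamma(1-\lambda)}2(a_k^2+a_{k+1}^2)-\gamma(b_k^2+h_k^2)-c_k^2-d_k^2+8n_k\delta_k+16n_k^2\\
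&\le-\frac{\gamma^2}2\delta_k^2+8n_k\delta_k+16n_k^2 .
\end{align*}
Now \eqref{diss} follows from $8n_k\delta_k\le\gamma^2\delta_k^2/4+64n_k^2/\gamma^2$.
\end{proof}

The distance between \eqref{alg} and a proximal step is measured by $j_k$ and by
\[
\varepsilon_k=\varphi_{v^{k+1}}(\bar u^{k+1},u^{k+1})+\psi_{\bar u^{k+1}}(v^{k+1},v^k).
\]
These divergences are based at different points from those in $\delta_k$, so Lemma \ref{lem:diss} does not control them directly. We reach them by applying \eqref{rect} along two more sequences.

\begin{lemma}\label{lem:tele}
There are numbers $V_k\ge0$ and a constant $C_1\ge1$, depending only on $\gamma$, such that for $k\ge0$
\[
2\varepsilon_k+2j_k^2\le V_k-V_{k+1}+CN_k,\qquad V_k\le C_1\big(\|G_k\|^2+n_k^2\big).
\]
\end{lemma}

\begin{proof}
Let $\Delta_k=\delta_k+n_k$. In $F(z^{k+1})-G_k$, the $u$ block is noise, and we compare the $v$ block with that of $F(w_k)$. In $F(\bar w_k)-G_k$, the $v$ block is noise, and we compare the $u$ block with that of $F(w_k)$, passing through $(u^{k+2},v^k)$. By (A1), \eqref{coco} and Lemma \ref{lem:diss},
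\begin{equation}\label{near}
\begin{aligned}
\|F(z^{k+1})-G_k\|&\le\|\xi_{k+1}\|+\sqrt\mu\,d_k+m+h_k\lesssim\Delta_k,\\
\|F(\bar w_k)-G_k\|&\le\|\zeta_k\|+\lambda j_k+\sqrt\lambda\,c_k+2m+h_k\lesssim\Delta_k .
\end{aligned}
\end{equation}
We also have $\|G_{k+1}-G_k\|\le e_k+h_{k+1}\lesssim\Delta_k+\Delta_{k+1}$, and
\[
z^{k+1}-z^{k+2}=(G_k^u,G_{k+1}^v),\qquad \bar w_k-\bar w_{k+1}=G_k+(\bar u^{k+1}-u^{k+2},0).
\]
Hence the four vectors $z^{k+1}-z^{k+2}$, $F(z^{k+2})$, $\bar w_k-\bar w_{k+1}$ and $F(\bar w_{k+1})$ all lie within $C(\Delta_k+\Delta_{k+1})$ of $G_{k+1}$.

Apply \eqref{rect} to $(z^{k+1},z^{k+2})$ and keep only the third divergence. Apply it to $(\bar w_k,\bar w_{k+1})$ and keep only the fourth. With $Y_k=\|F(z^{k+1})\|^2+\|F(\bar w_k)\|^2$, the two inequalities add up to
\[
2\varphi_{v^{k+1}}(u^{k+2},u^{k+1})+2\psi_{\bar u^{k+1}}(v^{k+1},v^k)\le Y_k-Y_{k+1}+C(\Delta_k^2+\Delta_{k+1}^2).
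\]
Since $\varphi$ is convex in its first argument,
\begin{align*}
\varphi_{v^{k+1}}(\bar u^{k+1},u^{k+1})-\varphi_{v^{k+1}}(u^{k+2},u^{k+1})
&\le\|f_u(\bar u^{k+1},v^{k+1})-f_u(z^{k+1})\|\,j_k\\
&\le(\lambda j_k+\sqrt\lambda\,a_{k+1}+2m)\,j_k\lesssim\Delta_k^2 .
\end{align*}
So for some $C_2$ depending only on $\gamma$,
\[
2\varepsilon_k+2j_k^2\le Y_k-Y_{k+1}+C_2(\delta_k^2+\delta_{k+1}^2+N_k).
\]
By \eqref{diss} at $k$ and $k+1$, the first claim holds with
\[
V_k=Y_k+4C_2\gamma^{-2}(Q_k+Q_{k+1}).
\]

For the second claim, (A1) gives $a_k^2\le\lambda\|p_k\|^2+2m\|p_k\|$. Lemma \ref{lem:size} then gives $Q_k\lesssim\|G_k\|^2+n_k^2$. By \eqref{diss}, the same bound holds for $Q_{k+1}$ and $\delta_k^2$. By \eqref{near}, it also holds for $Y_k$.
\end{proof}

To state the one-step inequality, define
\begin{gather*}
\bar z_k=(\bar u^{k+1},v^{k+1}),\qquad \tilde z_k=\bar z_k-(0,\zeta_k),\qquad\nu_k=(\xi_{k+1},-\zeta_k),\\
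\Gamma_k(y)=f(\bar u^{k+1},y^v)-f(y^u,v^{k+1}).
\end{gather*}
Convexity and concavity at the point $y$ give
\begin{equation}\label{gaplow}
\Gamma_k(y)\ge\ip{F(y),\bar z_k-y}.
\end{equation}

\begin{lemma}\label{lem:prox}
For $k\ge0$ and all vectors $y$ and $H$,
\begin{equation}\label{prox}
\begin{split}
&\|w_{k+1}-y\|^2+V_{k+1}+\tfrac12\|G_k-H\|^2+2\big[\Gamma_k(y)-\ip{H,\bar z_k-y}\big]\\
&\qquad\le\|w_k-y-H\|^2+V_k+CN_k+2\ip{\nu_k,y-\tilde z_k}.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
We have $G_k-\nu_k=(f_u(z^{k+1}),-f_v(\bar w_k))$. Expanding the definitions shows that
\[
\ip{G_k-\nu_k,\bar z_k-y}+\varepsilon_k-\Gamma_k(y)=\varphi_{v^{k+1}}(y^u,u^{k+1})+\psi_{\bar u^{k+1}}(y^v,v^k)\ge0 .
\]
Since $\ip{\nu_k,\bar z_k-\tilde z_k}=-\|\zeta_k\|^2$, it follows that
\begin{equation}\label{enl}
\ip{G_k,\bar z_k-y}\ge\Gamma_k(y)-\varepsilon_k-\|\zeta_k\|^2-\ip{\nu_k,y-\tilde z_k}.
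\end{equation}
Next, $w_k=w_{k+1}+G_k$ and $\|w_{k+1}-\bar z_k\|=j_k$. By Young's inequality,
\begin{align*}
\|w_k-y-H\|^2&=\|w_{k+1}-y\|^2+\|G_k-H\|^2+2\ip{G_k-H,w_{k+1}-y}\\
&\ge\|w_{k+1}-y\|^2+\tfrac12\|G_k-H\|^2-2j_k^2+2\ip{G_k-H,\bar z_k-y}.
\end{align*}
Insert \eqref{enl}, and apply Lemma \ref{lem:tele} together with $\|\zeta_k\|^2\le N_k$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal F_k$ be generated by $\xi_0,\zeta_0,\dots,\zeta_{k-1},\xi_k$. Then $w_k$ and $\tilde z_k=(\bar u^{k+1},v^k+f_v(\bar w_k))$ are $\mathcal F_k$-measurable, $\nu_k$ is $\mathcal F_{k+1}$-measurable, and $\E[\nu_k\mid\mathcal F_k]=0$. By \eqref{lip}, all iterates are square integrable.

We record two estimates. First, \eqref{lip} gives $\|p_0\|\lesssim D+n_0$, and hence the same bound for $\|w_0-z\opt\|$ and $\|F(w_0)\|$. By Lemmas \ref{lem:size} and \ref{lem:tele},
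\begin{equation}\label{init}
\|w_0-z\opt\|^2+V_0\lesssim D^2+N_0 .
\end{equation}
Second, because the errors with index at least $l$ vanish,
\begin{equation}\label{noise}
\E N_k\lesssim\bar N_k:=\sum_{i=k}^{\min\{k+2,\,l-1\}}\omega_i^2\qquad(0\le k<l).
\end{equation}
Under the hypothesis of part (b), $N_k\lesssim\bar N_k$ almost surely.

\medskip\noindent\emph{Part (a).} Put $t_k=4C_1s^{-2}+l-k$ for $0\le k\le l$. The map $F$ is continuous and monotone, so $I+F$ is a bijection with a nonexpansive inverse \citep{minty}. Define
\[
x_0=z\opt,\qquad y_k=(I+F)^{-1}x_k,\qquad H_k=F(y_k),\qquad x_{k+1}=y_k+\frac{w_{k+1}-y_k}{t_k}.
\]
Then $x_k=y_k+H_k$ and $H_0=0$. The vectors $x_k,y_k,H_k$ are $\mathcal F_k$-measurable and square integrable. Consider the potential
\[
W_k=\|H_k\|^2+\frac{\|w_k-x_k\|^2}{t_k}+\frac{V_k}{t_k+1}.
\]
Identity \eqref{rect} for the pair $(y_k,y_{k+1})$ gives
\[
\|H_{k+1}\|^2\le\|H_k\|^2+\|H_{k+1}-y_k+y_{k+1}\|^2=\|H_k\|^2+\frac{\|w_{k+1}-y_k\|^2}{t_k^2}.
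\]
Also $w_{k+1}-x_{k+1}=(t_{k+1}/t_k)(w_{k+1}-y_k)$ and $t_{k+1}+1=t_k$. Therefore
\[
W_{k+1}\le\|H_k\|^2+\frac{\|w_{k+1}-y_k\|^2+V_{k+1}}{t_k}.
\]
Apply \eqref{prox} with $y=y_k$ and $H=H_k$. The bracket there is nonnegative by \eqref{gaplow}. With the martingale differences $X_k=2\ip{\nu_k,y_k-\tilde z_k}/t_k$, we obtain
\[
W_{k+1}\le W_k+\frac{V_k}{t_k(t_k+1)}-\frac{\|G_k-H_k\|^2}{2t_k}+\frac{CN_k}{t_k}+X_k .
\]
Lemma \ref{lem:tele} gives $V_k\le2C_1\|H_k\|^2+2C_1\|G_k-H_k\|^2+C_1N_k$. Since $t_k\ge4C_1$, the contribution of $\|G_k-H_k\|^2$ is absorbed, and
\[
W_{k+1}\le(1+\theta_k)W_k+\frac{CN_k}{t_k}+X_k,\qquad\theta_k=\frac{2C_1}{t_k(t_k+1)} .
\]
We have $\sum_{k<l}\theta_k\le2C_1/t_l\le1/2$. So the deterministic numbers $\pi_k=\prod_{i<k}(1+\theta_i)^{-1}$ lie in $[1/2,1]$. Multiply by $\pi_{k+1}$, sum, and use \eqref{init} to get
\begin{equation}\label{path}
W_k\le\frac{CD^2}{t_0}+C\sum_{i<l}\frac{N_i}{t_i}+2\sum_{i<k}\pi_{i+1}X_i\qquad(0\le k\le l).
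\end{equation}
Let $\Lambda=\sum_{k<l}\bar N_k/t_k$. Since $t_k\ge s^{-2}+l-i$ whenever $i\ge k$,
\begin{equation}\label{scale}
\Lambda\le3\eta^2S_l,\qquad\frac{D^2}{t_0}\le\frac{\eta^2L^2D^2}{1+s^2l}.
\end{equation}
Taking expectations in \eqref{path} and using \eqref{noise} gives $\E W_l\lesssim D^2/t_0+\Lambda$.

It remains to return to the algorithm. We have $\|w_k-y_k\|\le\|w_k-x_k\|+\|H_k\|$, so \eqref{lip} gives
\begin{equation}\label{back}
\|F(w_k)\|\le3\|H_k\|+2s\|w_k-x_k\|+2m .
\end{equation}
At $k=l$ we have $s^2t_l=4C_1$, and hence $\|F(w_l)\|^2\lesssim W_l+m^2$. Furthermore $\|z^l-w_l\|=\|p_l\|$ and $n_l=m$. Lemma \ref{lem:size} and \eqref{lip} now yield
\begin{equation}\label{final}
\eta^2\|\nabla\loss(z^l)\|^2=\|F(z^l)\|^2\lesssim W_l+m^2 .
\end{equation}
Together with \eqref{scale}, this proves (a).

\medskip\noindent\emph{Part (b).} We have
\[
\|y_k-\tilde z_k\|\le\|y_k-w_k\|+\|p_k\|+\|G_k\|+\|\zeta_k\| .
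\]
By Lemma \ref{lem:size} and \eqref{back}, $\|y_k-\tilde z_k\|^2\lesssim t_kW_k+N_k$. Since $\|\nu_k\|^2\le N_k\lesssim\bar N_k$,
\[
X_k^2\lesssim\frac{\bar N_k}{t_k}\,(W_k+\Lambda).
\]
Fix $r\ge2$ and let $\Omega=\max_{k\le l}\|W_k\|_{L^r}$, which is finite because the noise is bounded. Then
\[
\|X_k\|_{L^r}^2=\|X_k^2\|_{L^{r/2}}\lesssim\frac{\bar N_k}{t_k}\,(\Omega+\Lambda).
\]
Real martingale differences $Z_i$ satisfy $\|\sum_iZ_i\|_{L^r}^2\le(r-1)\sum_i\|Z_i\|_{L^r}^2$ for $r\ge2$ \citep{rio}. Applying this in \eqref{path} gives
\[
\Omega\lesssim D^2/t_0+\Lambda+\sqrt{r\Lambda(\Omega+\Lambda)} .
\]
By Young's inequality, $\Omega\lesssim D^2/t_0+r\Lambda$. Markov's inequality gives $\Pr(W_l>3\Omega)\le3^{-r}$. Choose $r=2+\log(1/\rho)$, and use \eqref{scale} and \eqref{final} to obtain (b).

\medskip\noindent\emph{Part (c).} Put $A=D^2+\sum_{k<l}\omega_k^2$. Sum \eqref{prox} with $H=0$. For $0\le i\le l$ and every $y$,
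\begin{align*}
\|w_i-y\|^2+2\sum_{k<i}\Gamma_k(y)\le{}&\|w_0-y\|^2+V_0+C\sum_{k<i}N_k\\
&+2\sum_{k<i}\ip{\nu_k,z\opt-\tilde z_k}+2\Big\langle\sum_{k<i}\nu_k,\ y-z\opt\Big\rangle .
\end{align*}
The first sum on the second line has mean zero and does not depend on $y$.

First take $y=z\opt$ and $i=l-1$. Since $\Gamma_k(z\opt)\ge0$, \eqref{init} and \eqref{noise} give $\E\|w_{l-1}-z\opt\|^2\lesssim A$. In particular,
\begin{equation}\label{dist}
\E\|u^l-u^0\|^2\lesssim A .
\end{equation}
Next take $i=l$ and $\|y-z\opt\|\le R$. The last term is at most $\|\sum_{k<l}\nu_k\|^2+R^2$, and $\E\|\sum_{k<l}\nu_k\|^2=\sum_{k<l}\E\|\nu_k\|^2\lesssim A$. Hence
\begin{equation}\label{gapsum}
\E\max_{\|y-z\opt\|\le R}\ \sum_{k<l}\Gamma_k(y)\lesssim A+R^2 .
\end{equation}
Finally, $u^{k+1}$ is the midpoint of $u^k$ and $\bar u^{k+1}$, so $f(\bar u^{k+1},y^v)\ge2f(u^{k+1},y^v)-f(u^k,y^v)$. Summing over $k$ and applying Jensen's inequality gives
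\[
l\,\big[f(\hat u^l,y^v)-f(y^u,\hat v^l)\big]\le\sum_{k<l}\Gamma_k(y)+f(u^0,y^v)-f(u^l,y^v).
\]
By convexity and (A1), the last difference is at most
\[
\|f_u(u^0,y^v)\|\,\|u^l-u^0\|\le(D+R+m)\,\|u^l-u^0\| .
\]
Maximize over $y$ and take expectations. Using \eqref{dist}, \eqref{gapsum} and $m^2\le A$, we get $\eta l\,\E P_R(\hat z^l)\lesssim A+R^2$, which is (c).
\end{proof}

\end{document}
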